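\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{scenario}{Scenario}
\newtheorem{remark}{Remark}

\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\ran}{range}
\DeclareMathOperator{\rank}{rank}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\nm}[1]{\Vert #1\Vert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Imu}{\mathcal{I}_{\mu}}
\newcommand{\Il}{\mathcal{I}_{l}}

\begin{document}

\title{Sharp Convergence Rates of ADMM over\\ Hierarchical and General Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines the worst-case last-iterate rate of the hierarchical ADMM (hADMM) of Nguyen, Wei, and Nghiem, whose convergence theorem for convex costs gives no rate. On every tree with $D$ levels, reducing the squared primal-dual residual to $\varepsilon$ times the squared initial error takes $D+(1+o(1))/(\ee\varepsilon)$ iterations in the worst case, uniformly over all trees. On an arbitrary network with an arbitrary update order, the worst-case ratio after $k$ iterations is asymptotic to $\kappa/(2\ee k)$, where $\kappa$ is an explicit ratio computed from the cycles of the network. For the best order, $\kappa$ is the circular chromatic number. These results require no smoothness, strong convexity, rank condition, or uniqueness of solutions. We also give a necessary and sufficient condition on the constraint matrices for a linear rate to be guaranteed when prescribed sets of nodes have strongly convex or smooth costs.
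\end{abstract}

\section{Introduction}

The alternating direction method of multipliers (ADMM) solves a coupled convex problem through a sequence of local minimizations and multiplier updates \cite{boyd}. With two blocks of variables it is an instance of the proximal point algorithm \cite{eb}, whose worst-case rate is known exactly \cite{guyang}. With three or more blocks updated in turn, it can diverge \cite{chyy}, so any guarantee must use further structure.

Hierarchical networks have such structure. In a distribution grid, for example, a utility is coupled only to its aggregators, and each aggregator only to the utility and its own loads. For tree networks, Nguyen, Wei, and Nghiem \cite{nwn} proposed the hADMM, which updates the levels from the root downward and then updates all multipliers. Their Theorem~1 shows, for convex costs and under column rank conditions, that the residuals vanish and that cluster points are optimal. Convergence of the iterates is obtained when the primal-dual solution is unique. Their Theorem~3 gives a linear rate when every cost is strongly convex, every non-root cost has a Lipschitz gradient, and a semidefinite program (SDP) is feasible.

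An iteration sends one query and one response along each edge, so the communication cost on a given problem is proportional to the number of iterations. For general convex costs, \cite{nwn} does not bound this number or describe its dependence on the network. Our \textbf{main contributions} are the following.
\begin{itemize}
\item We find the exact leading constant of the worst-case last-iterate rate for every network and every update order (Theorem~\ref{thm:network}). Its minimum over all orders is $\chi_c/(2\ee)$, where $\chi_c$ is the circular chromatic number.
\item For the hADMM on a tree, we prove a nonasymptotic bound in which the depth is only an additive delay. Both the delay and the constant are sharp on every tree (Theorem~\ref{thm:tree}).
\item We characterize the placements of strongly convex and smooth costs that guarantee a linear rate, and we give an explicit rate (Theorem~\ref{thm:linear}).
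\end{itemize}

\noindent\textbf{Notation:}
All spaces are finite dimensional, and $\nm{\cdot}$ is the Euclidean or spectral norm. For a sequence $s$, let $\Delta_m s^k=s^{k+m}-s^k$ and $\Delta=\Delta_1$. Euler's number is $\ee$, the imaginary unit is $\ii$, and $\mathbb{C}$ is identified with $\RR^2$. We put
\[
\zeta(0)=1,\qquad
\zeta(k)=\frac{k^k}{(k+1)^{k+1}}\in\Big[\frac1{\ee(k+1)},\frac1{\ee k}\Big]\quad(k\ge1).
\]

\section{Problem Formulation and Related Literature}

This section states the problem, defines the network quantities that govern the rate, and reviews earlier results.

\subsection{Optimization over ordered networks}

Let $\G$ be a connected simple graph with nodes $1,\dots,N$, $N\ge2$, numbered in the order in which they are updated. An edge is always written $e=(i,j)$ with $i<j$. We consider
\begin{equation}\label{eq:prob}
\text{minimize}\ \ J(x)=\sum_{i=1}^N f_i(x_i)\qquad
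\text{s.t.}\ \ A_ex_i+B_ex_j=c_e\ \ \text{for every edge } e=(i,j).
\end{equation}
The hierarchical problem of \cite{nwn} is the case of a rooted tree with $D$ levels, numbered level by level from the root.

Define $A$ and $B$ by $(Ax)_e=A_ex_i$ and $(Bx)_e=B_ex_j$, and let $K=A+B$. The constraints then read $Kx=c$. Let $K_i$ and $\bar A_i$ be the block columns of $K$ and $A$ that multiply $x_i$. A Karush-Kuhn-Tucker (KKT) pair $(x^\star,y^\star)$ satisfies $Kx^\star=c$ and $-K_i^\top y^\star\in\partial f_i(x_i^\star)$ for all $i$.

\subsection{Cycle ratio and heights}

A \emph{cycle} $C$ is a cycle of $\G$ together with a direction of traversal. An edge traversed back and forth counts as a cycle of length two. Let $|C|$ be the number of steps of $C$, and let $|C^+|\ge1$ be the number of steps that lead to a node with a larger index. The \emph{cycle ratio} of the ordered network is
\begin{equation}\label{eq:kappa}
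\kappa=\max_C\frac{|C|}{|C^+|}\in[2,N].
\end{equation}
There are real \emph{heights} $h_i$ with
\begin{equation}\label{eq:h}
1\le h_j-h_i\le\kappa-1\ \ \text{for every edge }(i,j),\qquad \min_i h_i=0 .
\end{equation}
To see this, give each step $i\to j$ the weight $\kappa-1$ and the reverse step the weight $-1$. A cycle has weight $\kappa|C^+|-|C|\ge0$. Hence the least weight of a path ending at $i$, the trivial path included, satisfies \eqref{eq:h} after a common shift. We fix any heights satisfying \eqref{eq:h} and put $H=\max_ih_i$. The construction shows that $H\le N-1$ is possible. A tree numbered by levels has $\kappa=2$ and $H=D-1$.

The circular chromatic number $\chi_c(\G)$ is the least circumference of a circle on which the nodes can be placed with adjacent nodes at arc distance at least one. Extending a theorem of Minty \cite{minty}, Goddyn, Tarsi, and Zhang \cite{gtz} showed that
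\begin{equation}\label{eq:gtz}
\min_{\text{orders}}\kappa=\chi_c(\G).
\end{equation}
Indeed, the heights modulo $\kappa$ form such a placement. Conversely, sorting the nodes by their positions in $[0,\chi_c)$ gives heights whose differences along edges lie in $[1,\chi_c-1]$. Summing around a cycle then gives $|C|\le\chi_c|C^+|$.

\subsection{Related literature}

Besides \cite{nwn}, the closest work is that of Wei and Ozdaglar \cite{wo}. They studied the node-by-node iteration below for consensus constraints and proved an $O(1/k)$ bound for averaged iterates. The case $D=3$ of the hADMM falls under an orthogonality condition for convergence in \cite{chyy}. For two blocks, the squared residual of the last iterate is $O(1/k)$ \cite{heyuan} and in fact $o(1/k)$ \cite{davisyin}. Gu and Yang \cite{guyang} found the exact factor $\zeta(k)$ for the underlying proximal point algorithm.

Last-iterate bounds with more blocks can be obtained by changing the algorithm. One can group the nodes of a bipartite network into two blocks, as in \cite{gadmm}. One can also use the graph splittings of \cite{bcn} and the multiblock ADMM schemes derived from them \cite{cll}, which are proximal point methods by design. Exact topology-dependent linear rates are known for two-block consensus ADMM with smooth or quadratic costs \cite{iutzeler,franca}. Sufficient conditions for linear rates appear in \cite{dengyin,lmz}. To our knowledge, the sharp dependence of the sequential iteration on the depth and on the update order has not been determined before.

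Our proofs borrow several ideas. The decrease of the error $V^k$ is from \cite{nwn}. The variables $z\pm y$ are the scattering variables of passivity theory \cite{as}. Shifting the iteration counter by the height of a node is a retiming in the sense of \cite{ls}. The time weights in Appendix~\ref{app:network} are the continuous limit of the multipliers in \cite{guyang}.

\section{Hierarchical ADMM over Ordered Networks}

\subsection{The algorithm}

Fix $\rho>0$ and any $(x^0,y^0)$. An iteration consists of two passes.

\noindent\textit{Forward:} for $i=1,\dots,N$,
\begin{equation}\label{eq:fw}
\begin{split}
x_i^{k+1}\in\argmin_{x_i}\ f_i(x_i)
&+\frac\rho2\sum_{e=(p,i)}\nm{A_ex_p^{k+1}+B_ex_i-c_e+y_e^k/\rho}^2\\
&+\frac\rho2\sum_{e=(i,j)}\nm{A_ex_i+B_ex_j^k-c_e+y_e^k/\rho}^2 .
\end{split}
\end{equation}
\noindent\textit{Backward:}
\begin{equation}\label{eq:bw}
y^{k+1}=y^k+\rho r^{k+1},\qquad r^{k+1}=Kx^{k+1}-c .
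\end{equation}
On a tree numbered by levels, nodes of the same level do not interact, so \eqref{eq:fw}--\eqref{eq:bw} is exactly the hADMM. A sequence generated in this way is called a \emph{run}. The update depends on the past only through the \emph{state} $w^k=(y^k,z^k)$, where $z^k=Bx^k$.

\subsection{Residual and stopping criterion}

Given a KKT pair, define the squared error and the squared primal-dual residual by
\begin{equation}\label{eq:VE}
V^k=\frac1\rho\nm{y^k-y^\star}^2+\rho\nm{B(x^k-x^\star)}^2,\qquad
E^k=\rho\nm{r^{k+1}}^2+\rho\nm{B(x^{k+1}-x^k)}^2 .
\end{equation}
Here $V^k$ is the Lyapunov function of \cite{nwn}. The stopping test of \cite[Sec.~III-C]{nwn} monitors the largest entry, in absolute value, of the vectors $r_e^{k+1}$ and $\rho A_e^\top B_e(x_j^{k+1}-x_j^k)$. This is at most $\max\{1,\rho\max_e\nm{A_e}\}\sqrt{E^k/\rho}$, so a bound on $E^k$ bounds the stopping time.

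\section{Convergence Analysis}

We work under two scenarios. Table~\ref{tab:res} compares the results with those of \cite{nwn}.

\begin{scenario}\label{scn:convex}
Each $f_i$ is proper, lower semicontinuous, and convex. A KKT pair exists, and the minima in \eqref{eq:fw} are attained for all values of the other variables.
\end{scenario}

Attainment only makes the algorithm well defined. It is automatic at node $i$ if $K_i$ has full column rank or $f_i$ is strongly convex. Thus Scenario~\ref{scn:convex} contains all three scenarios of \cite{nwn}.

\begin{scenario}\label{scn:reg}
Scenario~\ref{scn:convex} holds, and two sets of nodes $\Imu$ and $\Il$ are given. For $i\in\Imu$, the function $f_i-\frac{\mu_i}2\nm{\cdot}^2$ is convex, with $\mu_i>0$. For $i\in\Il$, the function $f_i$ is finite and has an $l_i$-Lipschitz gradient, with $l_i>0$ and $l_i\ge\mu_i$. We put $\mu_i=0$ outside $\Imu$ and $l_i=\infty$ outside $\Il$.
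\end{scenario}

\begin{table}[!t]
\centering
\caption{Guarantees for the iteration \eqref{eq:fw}--\eqref{eq:bw}.}
\label{tab:res}
\begin{tabular}{p{0.21\linewidth}|p{0.33\linewidth}|p{0.36\linewidth}}
\textbf{Setting}&\textbf{Result in \cite{nwn}}&\textbf{This paper}\\ \hline
Convex, any network&Not treated&Theorem~\ref{thm:network}: worst case $\sim\kappa/(2\ee k)$\\ \hline
Convex, tree&Vanishing residuals under rank conditions, no rate&Theorem~\ref{thm:tree}: worst case $\sim1/(\ee(k-D))$, uniformly in the tree\\ \hline
Linear rate&All costs strongly convex, non-root costs smooth, SDP feasible&Theorem~\ref{thm:linear}: necessary and sufficient condition for any $\Imu$ and $\Il$
\end{tabular}
\end{table}

\subsection{Worst-case rate for convex costs}

For a fixed ordered network, let $W_k$ be the supremum of $E^k/V^0$ over all problems in Scenario~\ref{scn:convex}, of any dimensions, all $\rho>0$, all runs, and all KKT pairs with $V^0>0$.

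\begin{theorem}[Arbitrary networks]\label{thm:network}
Under Scenario~\ref{scn:convex}, $E^k$ is nonincreasing and
\begin{equation}\label{eq:finite}
E^k\le\frac{\kappa\,V^0}{2(k-H+1)}\qquad(k\ge H).
\end{equation}
Moreover, $W_k\ge\frac\kappa2\zeta(k)$ for all $k\ge\kappa$, and
\begin{equation}\label{eq:limit}
\lim_{k\to\infty}k\,W_k=\frac{\kappa}{2\ee}.
\end{equation}
The smallest value of this limit over all update orders is $\chi_c(\G)/(2\ee)$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:network}.
\end{proof}

The limit \eqref{eq:limit} is the same for all trees. The next theorem identifies the effect of their depth.

\begin{theorem}[Trees]\label{thm:tree}
Under Scenario~\ref{scn:convex}, if $\kappa=2$, then $E^k\le\zeta(k-H)V^0$ for all $k\ge H$. Moreover, there is a sequence of absolute constants $\delta_\tau\to0$ such that, for the hADMM on every rooted tree with $D\ge2$ levels,
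\begin{equation}\label{eq:tree}
(1-\delta_\tau)\,\zeta(\tau)\le W_{D-1+\tau}\le\zeta(\tau)\qquad(\tau\ge0).
\end{equation}
The lower bound holds already for problems satisfying the rank conditions of \cite[Scenario~1]{nwn}.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:tree}.
\end{proof}

\begin{remark}
By \eqref{eq:tree}, the hADMM reaches $E^k\le\varepsilon V^0$ within $D+\lceil1/(\ee\varepsilon)\rceil$ iterations, whatever the number of nodes. Since $W_k$ is nonincreasing, $D+(1-o(1))/(\ee\varepsilon)$ iterations are necessary in the worst case as $\varepsilon\to0$. The $o(1)$ term does not depend on the tree, so this remains true when $D$ grows with $1/\varepsilon$.
\end{remark}

As a by-product, the uniqueness assumption of \cite[Theorem~1]{nwn} can be dropped.

\begin{corollary}\label{cor:conv}
Under Scenario~\ref{scn:convex}, every run satisfies $E^k=o(1/k)$ and
\[
|J(x^{k+1})-J(x^\star)|\le\big(\nm{y^\star}/\sqrt\rho+\sqrt{V^0}\big)\sqrt{E^k}.
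\]
There is a KKT pair $(\bar x,\bar y)$ with $y^k\to\bar y$ and $K_ix_i^k\to K_i\bar x_i$ for all $i$. If $K_i$ has full column rank or $f_i$ is strongly convex, then $x_i^k\to\bar x_i$.
\end{corollary}
\begin{proof}
See Appendix~\ref{app:cor}.
\end{proof}

\subsection{Linear convergence rate}

Let $U^k$ be the infimum of $V^k$ over all KKT pairs. Consider the following conditions.
\begin{itemize}
\item[(R1)] If $Kx=0$ and $x_i=0$ for all $i\in\Imu$, then $Bx=0$.
\item[(R2)] The columns of the matrices $K_i$, $i\in\Il$, span $\ran K$.
\end{itemize}
A positive semidefinite form dominates a positive multiple of another exactly when its kernel is contained in the kernel of the other. Hence (R1) and (R2) hold exactly when some $\gamma\in(0,1]$ satisfies
\begin{subequations}\label{eq:gamma}
\begin{align}
\gamma\nm{Bx}^2&\le\nm{Kx}^2+\sum_{i\in\Imu}\frac{\mu_i}\rho\nm{x_i}^2&&\text{for all }x,\label{eq:gP}\\
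\gamma\nm{y}^2&\le\sum_{i\in\Il}\frac{\nm{K_i^\top y}^2}{l_i/\rho+\nm{\bar A_i}^2}&&\text{for all }y\in\ran K.\label{eq:gD}
\end{align}
\end{subequations}

\begin{theorem}[Linear convergence rate]\label{thm:linear}
Fix the ordered network, the matrices $A$ and $B$, the penalty $\rho$, and the sets and constants of Scenario~\ref{scn:reg}.
\begin{enumerate}
\item[(a)] Suppose that (R1) and (R2) hold, and let $\gamma\in(0,1]$ satisfy \eqref{eq:gamma}. Then every run in Scenario~\ref{scn:reg} satisfies
\[
U^k\le2^{-\lfloor k/T\rfloor}U^0,\qquad T=\lceil H\rceil+2\lceil2\kappa/\gamma\rceil .
\]
If $\kappa=2$, as for the hADMM, then also $U^k\le(1-\gamma/4)^{k-H}U^0$ for $k\ge H$. In all cases, $\sum_{i\in\Imu}\mu_i\nm{x_i^{k+1}-x_i^\star}^2\le U^k$.
\item[(b)] Suppose that (R1) or (R2) fails. Then there is a problem in Scenario~\ref{scn:reg}, with differentiable costs and $c=0$, such that for every $k$ the supremum of $U^k/U^0$ over initial points with $U^0>0$ equals one.
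\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:linear}.
\end{proof}

\begin{remark}
In \cite[Theorem~3]{nwn}, $\Imu$ contains all nodes and $\Il$ all non-root nodes. Then (R1) is trivial, and (R2) says that $\rank\Lambda=\rank K$, where $\Lambda=[K_2\ \cdots\ K_N]$. The SDP of that theorem requires $\Xi\succeq\gamma\Theta$ for some $\gamma>0$, which forces $\Lambda$ to have full row rank. Indeed, on a vector whose only nonzero block is $y\in\ker\Lambda^\top$, the form of $\Xi$ vanishes and that of $\Theta$ is positive. Thus part (a) applies whenever that theorem does. We do not claim that our numerical rate is optimal, or that it always improves on the SDP value when both apply.
\end{remark}

\section{Examples}

\subsection{Power sharing}
In the three-level problem of \cite[Sec.~V-B]{nwn}, the utility sees only the sum of the variables of an aggregator. The corresponding matrix $B_e$ therefore lacks the full column rank required by \cite[Theorem~1]{nwn}. Every $K_i$ does have full column rank, because each variable of an aggregator is tied to a cluster. Corollary~\ref{cor:conv} gives convergence of all iterates, and Theorem~\ref{thm:tree} gives $E^k\le V^0/(\ee(k-2))$ for $k\ge3$.

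\subsection{Consensus on a tree}
For the constraints $x_i=x_j$, condition (R1) holds if and only if $\Imu$ is nonempty. Condition (R2) holds if and only if at most one node lies outside $\Il$. Hence one strongly convex cost suffices for a linear rate, and one nonsmooth cost is allowed at any position. Neither count can be improved.

\subsection{Choice of the update order}
A ring numbered consecutively has $\kappa=N$. The best order has $\kappa=2$ for even $N$ and $\kappa=2N/(N-1)$ for odd $N$. Reordering thus divides the asymptotic worst-case number of iterations by about $N/2$, with the same number of messages per iteration. On a tree, no order changes the leading constant. However, updating all odd levels before all even levels gives $H=1$, which removes the delay in \eqref{eq:tree}.

\section{Conclusion}

The worst-case residual of sequential ADMM with pairwise constraints is governed asymptotically by the cycle ratio of the update order. For the hADMM the leading constant is $1/\ee$, and the depth adds a delay that cannot be avoided in the worst case. Linear rates are characterized by two conditions on the constraint matrices. The exact value of $W_k$ for finite $k$ remains open. Our lower bounds use vector variables and general coupling matrices, so smaller constants may hold for subclasses such as scalar consensus.

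\appendices

\section{Energy Identities}\label{app:energy}

Replacing $f_i$ by $f_i/\rho$ and $y$ by $y/\rho$ gives a run with penalty one and divides $V^k$, $E^k$, and $U^k$ by $\rho$. \emph{We therefore take $\rho=1$ in all appendices.} With $w^\star=(y^\star,Bx^\star)$, we have $V^k=\nm{w^k-w^\star}^2$ and $E^k=\nm{\Delta w^k}^2$. The optimality conditions of \eqref{eq:fw} are $g_i^{k+1}\in\partial f_i(x_i^{k+1})$, where
\begin{equation}\label{eq:g}
g^{k+1}=-A^\top(y^k+Ax^{k+1}+z^k-c)-B^\top y^{k+1}=-K^\top y^{k+1}+A^\top\Delta z^k .
\end{equation}
A KKT pair is a constant run, and a time shift of a run is a run.

For an \emph{arbitrary} sequence $s^k=(y^k,z^k)$, put $a^k[s]=z^k+y^k$ and $b^k[s]=z^k-y^k$. The argument $s$ is omitted when it is clear. Note that $\nm{a_e^k}^2+\nm{b_e^k}^2=2\nm{s_e^k}^2$. Define quadratic forms $n_i^k[s]$ and $M^k[s]$ by
\begin{align}
2n_i^k[s]&=\sum_{e=(i,j)}\big(\nm{a_e^k}^2-\nm{2b_e^{k+1}-b_e^k}^2\big)
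+\sum_{e=(p,i)}\big(\nm{b_e^{k+1}}^2-\nm{a_e^{k+1}}^2\big),\label{eq:n}\\
M^k[s]&=\sum_i\sum_{e=(i,j)}h_i\nm{s_e^k}^2\ \in\ \big[0,H\nm{s^k}^2\big].\notag
\end{align}
We will repeatedly use
\begin{equation}\label{eq:sq}
-\nm{2b'-b}^2=\nm b^2-2\nm{b'}^2-2\nm{b'-b}^2\le\nm b^2-2\nm{b'}^2 .
\end{equation}

\begin{lemma}\label{lem:alg}
Every sequence $s$ satisfies
\begin{align}
\nm{s^k}^2-\nm{s^{k+1}}^2&=\nm{\Delta b^k[s]}^2+\sum_in_i^k[s],\label{eq:energy}\\
\nm{s^{k+1}}^2&\le\frac\kappa2\nm{b^{k+1}[s]}^2+M^k[s]-M^{k+1}[s]-\sum_ih_in_i^k[s].\label{eq:flux}
\end{align}
\end{lemma}
\begin{proof}
By \eqref{eq:sq}, the contributions of $e=(i,j)$ to $n_i^k$ and $n_j^k$ add up to $\nm{s_e^k}^2-\nm{s_e^{k+1}}^2-\nm{\Delta b_e^k}^2$. This gives \eqref{eq:energy}. The contribution of $e$ to $\sum_ih_in_i^k$ is $h_i$ times the same quantity, plus
\[
\frac{h_j-h_i}2\big(\nm{b_e^{k+1}}^2-\nm{a_e^{k+1}}^2\big)
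\le\frac{\kappa-1}2\nm{b_e^{k+1}}^2-\frac12\nm{a_e^{k+1}}^2
=\frac\kappa2\nm{b_e^{k+1}}^2-\nm{s_e^{k+1}}^2,
\]
where we used \eqref{eq:h}. Summing over the edges gives \eqref{eq:flux}.
\end{proof}

\begin{lemma}\label{lem:mono}
Let $s$, $\tilde x$, and $\tilde g$ be the differences of the states, primal iterates, and vectors \eqref{eq:g} of two runs with the same constraints. Then $n_i^k[s]=2\ip{\tilde g_i^{k+1}}{\tilde x_i^{k+1}}$. If the runs also have the same costs, then $n_i^k[s]\ge0$.
\end{lemma}
\begin{proof}
Write $s=(y,z)$. By \eqref{eq:bw}, $A\tilde x^{k+1}=-b^{k+1}-y^k$. Hence $v=y^k+A\tilde x^{k+1}+z^k$ satisfies $v-A\tilde x^{k+1}=a^k$ and $v+A\tilde x^{k+1}=b^k-2b^{k+1}$. By \eqref{eq:g},
\[
4\ip{\tilde g_i^{k+1}}{\tilde x_i^{k+1}}
=-4\sum_{e=(i,j)}\ip{v_e}{A_e\tilde x_i^{k+1}}-4\sum_{e=(p,i)}\ip{y_e^{k+1}}{z_e^{k+1}} .
\]
This equals the right side of \eqref{eq:n} by polarization. The last claim is the monotonicity of $\partial f_i$.
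\end{proof}

Unless stated otherwise, a difference of runs refers to two runs for the same problem. By \eqref{eq:energy}, its norm is nonincreasing. Taking $s=w-w^\star$ and $s=\Delta w$ gives
\begin{equation}\label{eq:dec}
\nm{\Delta b^k[w]}^2\le V^k-V^{k+1},\qquad \nm{\Delta^2b^k[w]}^2\le E^k-E^{k+1}.
\end{equation}

\section{Proof of Theorem~\ref{thm:network}}\label{app:network}

Monotonicity of $E^k$ is contained in \eqref{eq:dec}. The last assertion of the theorem follows from \eqref{eq:limit} and \eqref{eq:gtz}.

\subsection{The bound \eqref{eq:finite}}

Let $T\ge H$ be an integer, $s=\Delta w$, and $\omega_i(k)=\max\{0,k+h_i-H+1\}$. For an edge $(i,j)$, \eqref{eq:h} gives $\omega_i(0)=0$ and
\begin{equation}\label{eq:omega}
0\le\omega_j(k-1)-\omega_i(k)\le\kappa-2,\qquad \omega_i(k)-\omega_i(k-1)\le1 .
\end{equation}
Insert \eqref{eq:n} and \eqref{eq:sq} into $0\le2\sum_i\sum_{k=0}^{T-1}\omega_i(k)n_i^k[s]$. Collecting the terms of each edge $e=(i,j)$ gives
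\[
2\sum_e\omega_i(T)\nm{s_e^T}^2\le\sum_e\sum_{k=1}^T\Big[\big(\omega_i(k)-\omega_j(k-1)\big)\nm{a_e^k[s]}^2
+\big(\omega_i(k)+\omega_j(k-1)-2\omega_i(k-1)\big)\nm{b_e^k[s]}^2\Big].
\]
By \eqref{eq:omega}, the first coefficient is nonpositive and the second is at most $\kappa$. Since $\omega_i(T)\ge T-H+1$, \eqref{eq:dec} yields $2(T-H+1)E^T\le\kappa\sum_k\nm{\Delta b^k[w]}^2\le\kappa V^0$.

\subsection{The upper bound in \eqref{eq:limit}}

To gain the factor $1/\ee$, we apply \eqref{eq:flux} to a second difference of the run. Such a sequence is not a difference of two runs, so $n_i^k$ may be negative. Taking differences with a long lag $m$ makes the resulting error small.

Fix integers $m,T\ge1$ and put $\theta=2/\kappa\le1$. The inequalities of Appendix~\ref{app:energy} are homogeneous in $w-w^\star$, so we may assume $V^0\le1$. Let $\eta=E^0\le4$. Constants in $O(\cdot)$ depend only on $\kappa$, $H$, and $m$.

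\emph{Step 1: first differences.} Sum \eqref{eq:flux} for $s=\Delta w$ over the indices $0,\dots,k-2$. Lemma~\ref{lem:mono} and \eqref{eq:dec} give
\begin{equation}\label{eq:A}
V^k\le1-\theta\sum_{p=0}^{k-1}E^p+(H+1)\eta\quad(k\ge0),\qquad\text{hence}\qquad
\sum_{p\ge0}E^p\le\frac\kappa2+O(\eta).
\end{equation}

\emph{Step 2: second differences.} Let $s=m^{-2}\Delta_m^2w$, $F^k=\nm{s^k}^2$, and $E_m^k=m^{-2}\nm{\Delta_mw^k}^2$. Since $E^k$ is nonincreasing,
\begin{equation}\label{eq:crude}
E_m^k\le E^k,\qquad F^k\le4m^{-2}E^k,\qquad \nm{\Delta_{2m}w^k}^2\le4m^2E^k .
\end{equation}
The sequences $u^k=\Delta_mw^{k+m}$, $v^k=\Delta_mw^k$, and $u+v=\Delta_{2m}w$ are differences of runs, and $m^2s=u-v$. The parallelogram law for the form $n_i^k$ gives
\[
m^4n_i^k[s]=2n_i^k[u]+2n_i^k[v]-n_i^k[\Delta_{2m}w]\ge-n_i^k[\Delta_{2m}w].
\]
Using $0\le h_i\le H$ and \eqref{eq:energy} for $\Delta_{2m}w$, we obtain
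\[
-\sum_ih_in_i^k[s]\le Hm^{-4}\big(\nm{\Delta_{2m}w^k}^2-\nm{\Delta_{2m}w^{k+1}}^2\big).
\]
Next, $b^k[s]=m^{-2}\sum_{p,q=0}^{m-1}\Delta^2b^{k+p+q}[w]$. By convexity of the squared norm and \eqref{eq:dec},
\[
\nm{b^k[s]}^2\le\bar E^k-\bar E^{k+1},\qquad \bar E^k=m^{-2}\sum_{p,q=0}^{m-1}E^{k+p+q}.
\]
For $k\ge1$ put $G^k=\bar E^k+\theta M^{k-1}[s]+\theta Hm^{-4}\nm{\Delta_{2m}w^{k-1}}^2$. Inserting the last two estimates into \eqref{eq:flux} at index $k-1$, and using \eqref{eq:crude}, gives
\begin{equation}\label{eq:B}
\theta F^k\le G^k-G^{k+1},\qquad E^{k+2m}\le G^k\le(1+8Hm^{-2})E^{k-1}\qquad(k\ge1).
\end{equation}

\emph{Step 3: comparison of lags.} With lag one, \eqref{eq:crude} and \eqref{eq:B} give $\sum_{k\ge0}\nm{\Delta^2w^k}^2=O(\eta)$. Also
$\nm{\Delta w^k-m^{-1}\Delta_mw^k}\le\sum_{p=0}^{m-2}\nm{\Delta^2w^{k+p}}$.
Thus $\Delta w$ and $m^{-1}\Delta_mw$ differ by $O(\sqrt\eta)$ in $\ell^2$. Both have $\ell^2$ norm $O(1)$ by \eqref{eq:A}, so $\sum_k(E^k-E_m^k)=O(\sqrt\eta)$. Since $\sum_{k<m}E_m^k\le m\eta$, it follows that
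\begin{equation}\label{eq:C}
\sum_{k\ge0}\big(2E^k-E_m^k-E_m^{k+m}\big)=O(\sqrt\eta).
\end{equation}
All terms of this sum are nonnegative.

\emph{Step 4: a lower bound on $F^k$.} By polarization,
\[
2\ip{w^{k+m}-w^\star}{s^k}=m^{-2}\big(V^{k+2m}-2V^{k+m}+V^k\big)-E_m^k-E_m^{k+m}.
\]
Expand $\theta T\nm{s^k+(w^{k+m}-w^\star)/(\theta T)}^2\ge0$ and use the monotonicity of $V^k$. This gives
\begin{equation}\label{eq:D}
\theta TF^k\ge E_m^k+E_m^{k+m}-\frac{V^k}{\theta T}-\frac{V^k-V^{k+m}}{m^2}.
\end{equation}
The last fraction is nonnegative, and its sum over $k\ge0$ is at most $1/m$.

\emph{Step 5: weighted summation.} Let $t_k=k/T$ and $\psi(t)=t\ee^{t-1}$. On $[0,1]$ we have $0\le\psi\le1$ and $0\le\psi'\le2$, and
\[
\varphi(t):=\int_t^1\psi=(1-t)\ee^{t-1}=\psi'(t)-2\psi(t).
\]
Since $\psi(0)=0$ and $\psi(1)=1$, summation by parts gives
\[
G^T=\sum_{k=0}^{T-1}\big(\psi(t_{k+1})-\psi(t_k)\big)G^{k+1}-\sum_{k=1}^{T-1}\psi(t_k)\big(G^k-G^{k+1}\big).
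\]
Multiply by $T$. Applying first \eqref{eq:A} and \eqref{eq:B}, and then \eqref{eq:C} and \eqref{eq:D}, we get
\begin{align*}
TE^{T+2m}&\le\sum_{k=0}^{T-1}\psi'(t_k)E^k-\sum_{k=0}^{T-1}\psi(t_k)\theta TF^k+\frac{8H\kappa}{m^2}+O(\eta+T^{-1})\\
&\le\sum_{k=0}^{T-1}\varphi(t_k)E^k+\frac1{\theta T}\sum_{k=0}^{T-1}\psi(t_k)V^k+\frac{8H\kappa}{m^2}+\frac1m+O(\sqrt\eta+T^{-1}).
\end{align*}
Uniformly in $0\le p<T$, we have $T^{-1}\sum_{p<k<T}\psi(t_k)=\varphi(t_p)+O(T^{-1})$. Hence \eqref{eq:A} implies
\[
\frac1{\theta T}\sum_{k=0}^{T-1}\psi(t_k)V^k\le\frac{\varphi(0)}\theta-\sum_{p=0}^{T-1}\varphi(t_p)E^p+O(\eta+T^{-1}).
\]
The two sums involving $\varphi$ cancel, and $\varphi(0)=1/\ee$. Therefore
\begin{equation}\label{eq:final}
TE^{T+2m}\le\frac\kappa{2\ee}+\frac{8H\kappa}{m^2}+\frac1m+O(\sqrt\eta+T^{-1}).
\end{equation}

For large $k$, apply \eqref{eq:final} to the run restarted at $k_0=\lfloor\sqrt k\rfloor$, with $T=k-k_0-2m$. Its initial error is at most one, and $\eta=E^{k_0}=O(k^{-1/2})$ by \eqref{eq:finite}. No constant depends on the problem, so
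$\limsup_kkW_k\le\kappa/(2\ee)+8H\kappa/m^2+1/m$. Now let $m\to\infty$.

\subsection{The lower bound}

Let $k\ge\kappa$, $R=k/(k+1)$, and $q=(R^{2-\kappa}+1-2R)/2$. Convexity gives $R^{2-\kappa}\ge1+(\kappa-2)(1-R)$, so
\[
q\ge\frac\kappa2(1-R)\ge(1-\sqrt R)^2 .
\]
Also $R^{2-\kappa}\le\ee$ and $R\ge2/3$, so $q\le(1+\sqrt R)^2$. Hence there is $\lambda\in\mathbb{C}$ with $|\lambda|^2=R$ and $|\lambda-1|^2=q$. It satisfies $|2\lambda-1|^2=2R+2q-1=R^{2-\kappa}$. In particular $\lambda\notin\{0,\frac12,1\}$.

Let $C=(i_0,\dots,i_n=i_0)$ attain the maximum in \eqref{eq:kappa}. Put $p_0=1$ and
\[
p_{t+1}=\frac{\lambda}{2\lambda-1}\,p_t\ \ \text{if }i_{t+1}>i_t,\qquad
p_{t+1}=\frac1\lambda\,p_t\ \ \text{if }i_{t+1}<i_t .
\]
Since $n=\kappa|C^+|$, we have $|p_n|=(|\lambda|^{2-\kappa}/|2\lambda-1|)^{|C^+|}=1$. Put $p_{-1}=p_{n-1}/p_n$ and $i_{-1}=i_{n-1}$, so that the recursion also holds for $t=-1$.

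Give every node a variable in $\mathbb{C}$ and the cost zero. Impose $x_{i_t}=x_{i_{t+1}}$ for $0\le t<n-1$, and $x_{i_{n-1}}=p_nx_{i_0}$. If $n=2$, the two constraints are stacked on the same edge. All other edges have zero matrices. Scenario~\ref{scn:convex} holds, and the origin is a KKT pair.

We claim that $x_{i_t}^j=\lambda^jp_t$ for $0\le t<n$, with the other variables zero, and $y^j=\frac\lambda{\lambda-1}Kx^j$ define a run, $j\ge0$. The update \eqref{eq:bw} is immediate. The optimality condition at $i_t$ is
\[
\sum_{t'=t\pm1}\Big[\frac\lambda{\lambda-1}(p_t-p_{t'})+\lambda p_t-\epsilon_{t'}p_{t'}\Big]=0,
\]
where $\epsilon_{t'}=\lambda$ if $i_{t'}<i_t$ and $\epsilon_{t'}=1$ otherwise. After multiplication by $\lambda-1$ it becomes
\[
2\lambda^2p_t=\sigma_{t+1}p_{t+1}+\sigma_{t-1}p_{t-1},
\]
where $\sigma_{t'}=\lambda^2$ if $i_{t'}<i_t$ and $\sigma_{t'}=2\lambda-1$ otherwise. In both cases the recursion gives $\sigma_{t+1}p_{t+1}=\lambda p_t$ and $\sigma_{t-1}p_{t-1}=\lambda(2\lambda-1)p_t$. This proves the claim.

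Thus $w^j=\lambda^jw^0$ with $w^0\ne0$, and $W_k\ge R^kq\ge\frac\kappa2\zeta(k)$. Since $k\zeta(k)\to1/\ee$, the proof of \eqref{eq:limit} is complete. \hfill$\square$

\section{Proof of Theorem~\ref{thm:tree}}\label{app:tree}

\subsection{The upper bound}

\begin{lemma}[\cite{guyang}]\label{lem:gy}
Let $\mathcal A$ be maximal monotone, $0\in\mathcal A\beta^\star$, and $\beta^{\tau+1}=(I+\mathcal A)^{-1}\beta^\tau$. Then $\nm{\beta^{\tau+1}-\beta^\tau}^2\le\zeta(\tau)\nm{\beta^0-\beta^\star}^2$ for all $\tau\ge0$.
\end{lemma}
The case $\tau=0$ is the firm nonexpansiveness of the resolvent.

Let $\kappa=2$. By \eqref{eq:h} and connectedness, the heights are integers, and $h_j=h_i+1$ on each edge. For $\tau\ge0$ put $k_i=k_i(\tau)=\tau+H-h_i\ge0$. Define $\beta_e^\tau[s]=b_e^{k_i}[s]$ for $e=(i,j)$, and note that $k_i=k_j+1$.

\begin{lemma}\label{lem:shift}
If $\kappa=2$ and $s$ is a difference of runs, then $\beta^\tau=\beta^\tau[s]$ satisfies
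\begin{gather}
0\le\sum_in_i^{k_i}[s]=2\ip{\beta^{\tau+1}}{\beta^\tau-\beta^{\tau+1}}
=\nm{\beta^\tau}^2-\nm{\beta^{\tau+1}}^2-\nm{\beta^{\tau+1}-\beta^\tau}^2,\label{eq:firm}\\
\nm{\beta^0}\le\nm{s^0},\qquad \nm{s^{H+\tau}}\le\nm{\beta^\tau}.\label{eq:comp}
\end{gather}
\end{lemma}
\begin{proof}
In $2\sum_in_i^{k_i}$, the two terms $\nm{a_e^{k_i}}^2$ of each edge cancel. What remains is $\nm{\beta^\tau}^2-\nm{2\beta^{\tau+1}-\beta^\tau}^2$, which gives \eqref{eq:firm}.

Next take $\tau=0$ and sum $2n_i^k\ge0$ over all $i$ and $0\le k<k_i$. By \eqref{eq:sq}, the edge $e=(i,j)$ contributes at most
\[
\sum_{k=0}^{k_i-1}\big(\nm{a_e^k}^2+\nm{b_e^k}^2-2\nm{b_e^{k+1}}^2\big)+\sum_{k=1}^{k_i-1}\big(\nm{b_e^k}^2-\nm{a_e^k}^2\big)
=2\nm{s_e^0}^2-2\nm{\beta_e^0}^2 .
\]
Finally, for any $\tau$, put $T=H+\tau$ and sum over all $i$ and $k_i\le k<T$. The edge contributes at most
\[
\sum_{k=k_i}^{T-1}\big(\nm{a_e^k}^2+\nm{b_e^k}^2-2\nm{b_e^{k+1}}^2\big)+\sum_{k=k_i}^{T}\big(\nm{b_e^k}^2-\nm{a_e^k}^2\big)
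=2\nm{\beta_e^\tau}^2-2\nm{s_e^T}^2 .
\]
Summing over the edges gives \eqref{eq:comp}.
\end{proof}

Now let $\beta^\tau=\beta^\tau[w]$ and $\beta^\star=Bx^\star-y^\star$. Apply \eqref{eq:firm} to $s=w-w^\star$ and to $s=\Delta_mw$ for all $m\ge1$. It shows that the pairs $(\beta^{\tau+1},\beta^\tau-\beta^{\tau+1})$, $\tau\ge0$, together with $(\beta^\star,0)$, form a monotone set. This set extends to the graph of a maximal monotone operator, so Lemma~\ref{lem:gy} applies. Using \eqref{eq:comp} for $\Delta w$ and for $w-w^\star$, we conclude that
\[
E^{H+\tau}\le\nm{\beta^{\tau+1}-\beta^\tau}^2\le\zeta(\tau)\nm{\beta^0-\beta^\star}^2\le\zeta(\tau)V^0 .
\]

\subsection{The lower bound}

It suffices to treat large $\tau$. Put $k=D-1+\tau$ and $L=\lceil\tau^{3/4}\rceil$. Both constructions below have zero costs and use only a path starting at the root. Every node off this path gets a scalar variable, which its parent edge constrains to be zero ($A_e=0$, $B_e=1$). These variables and their multipliers start at zero and stay there. The root matrix $\bar A_1$ and all $B_e$ will then have full column rank, as required in \cite[Scenario~1]{nwn}. Errors are measured from the KKT pair $(0,0)$.

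If $D-1<L$, use the cycle of length two from Appendix~\ref{app:network} on an edge at the root. It gives
\begin{equation}\label{eq:low1}
W_k\ge\zeta(k)\ge\frac1{\ee(\tau+L)} .
\end{equation}

Suppose now that $D-1\ge L$. We place the initial error at the bottom of the tree, from where it travels to the root without loss. Choose a path from the root to level $D$. The variables of its nodes consist of complex coordinates, called \emph{sites}. The node at level $d\ge2$ holds a site $u_d$. The root holds $v_0,\dots,v_{k+1}$, and the node at level two also holds $v_0',\dots,v_{k+1}'$. Join consecutive sites of the list
\[
u_D,\ u_{D-1},\ \dots,\ u_2,\ v_0,\ v_0',\ v_1,\ v_1',\ \dots,\ v_{k+1},\ v_{k+1}'
\]
by \emph{links}. Each link joins a site $\xi$ of a parent to a site $\xi'$ of its child and imposes $\xi'-\xi=0$.

On a link, the components of $a[w]$ and $b[w]$ satisfy, by \eqref{eq:bw},
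\[
a^t+(2b^{t+1}-b^t)=2\xi^{t+1},\qquad b^{t+1}+a^{t+1}=2(\xi')^{t+1}.
\]
In each equation, call the first summand the \emph{input} and the second the \emph{output} of the site on this link. The optimality condition $g^{t+1}=0$ says that each site equals the mean of its inputs. Hence a site with two links outputs on each link the input from the other. An end site returns its input. These rules determine the run.

Choose numbers $\alpha_1,\dots,\alpha_{D-1}$, and put $\alpha_d=0$ for $d\ge D$. Let $e_d$ be the link from $u_{d+1}$ toward the root. Initialize both $u_{d+1}$ and the multiplier of $e_d$ at $\alpha_d/2$, and everything else at zero. For $t\le k+1$, the rules are satisfied by the following values:
\begin{itemize}
\item $(a^t,b^t)=(\alpha_{d+t},0)$ on $e_d$;
\item $(a^t,b^t)=(0,\phi_n^t)$ on the link $v_nv_n'$;
\item $(a^t,b^t)=(\phi_n^t,0)$ on the link $v_{n+1}v_n'$.
\end{itemize}
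Here $\phi_n^0=0$ and $2\phi_n^{t+1}=\phi_n^t+\phi_{n-1}^t$ for $n\ge0$, with $\phi_{-1}^t=\alpha_{t+1}$. Since $\phi_n^t=0$ for $n\ge t$, the last site is not reached. Therefore
\[
V^0=\frac12\sum_d|\alpha_d|^2,\qquad E^k\ge\sum_{n\ge0}|\phi_n^{k+1}-\phi_n^k|^2 .
\]

The function $\Phi^t(\omega)=\sum_{n\ge0}\phi_n^t\ee^{2\ii n\omega}$ obeys $\Phi^{t+1}=\lambda\Phi^t+\alpha_{t+1}/2$, where $\lambda=\ee^{\ii\omega}\cos\omega$ and $|\lambda-1|=|\sin\omega|$. Let $\omega_0=\tau^{-1/2}$. Take $\alpha_{D-1-p}=L^{-1/2}\ee^{-\ii p\omega_0}$ for $0\le p<L$, and let the other $\alpha_d$ vanish. Then $V^0=1/2$, $\Phi^{k+1}=\lambda\Phi^k$, and
\[
\Phi^k=\frac{\sqrt L}2\,\lambda^\tau P(\omega),\qquad
P(\omega)=\frac1L\sum_{p=0}^{L-1}\ee^{\ii p(\omega-\omega_0)}\cos^p\omega .
\]
Parseval's identity gives
\begin{equation}\label{eq:low2}
\tau W_k\ge\frac L{2\pi}\int_{-\pi/2}^{\pi/2}\tau\sin^2\omega\,\cos^{2\tau}\omega\,|P(\omega)|^2\,d\omega .
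\end{equation}
Substitute $\omega=\omega_0+\nu/L$. For fixed $\nu$ and $\tau\to\infty$, we have $\tau\omega^2\to1$ and $L\omega^2\to0$. Thus $\tau\sin^2\omega\cos^{2\tau}\omega\to1/\ee$ and $P(\omega)\to\int_0^1\ee^{\ii t\nu}dt$. By Plancherel's theorem, the squared modulus of the last integral has integral $2\pi$ over $\nu\in\RR$. By Fatou's lemma, the lower limit of the right side of \eqref{eq:low2} is at least $1/\ee$.

The right sides of \eqref{eq:low1} and \eqref{eq:low2} depend only on $\tau$. Each gives $W_k\ge(1-o(1))\zeta(\tau)$, which proves \eqref{eq:tree}. \hfill$\square$

\section{Proof of Corollary~\ref{cor:conv}}\label{app:cor}

The sequence $E^k$ is nonincreasing, and it is summable by \eqref{eq:A}. Hence $E^k=o(1/k)$. The subgradient inequalities at $x^\star$ and $x^{k+1}$, Lemma~\ref{lem:mono}, and \eqref{eq:energy} give
\[
0\le J(x^{k+1})-J(x^\star)+\ip{y^\star}{r^{k+1}}\le\frac12\sum_in_i^k[w-w^\star]\le\frac{V^k-V^{k+1}}2\le\sqrt{V^0E^k}.
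\]
Since $\nm{r^{k+1}}^2\le E^k$, the objective bound follows.

By Appendix~\ref{app:energy}, the map $w^k\mapsto w^{k+1}$ is single valued and nonexpansive on the space of pairs $(y,z)$ with $z\in\ran B$. By \eqref{eq:bw} and \eqref{eq:g}, its fixed points are exactly the states of KKT pairs. In particular, these states form a closed set, and the infimum defining $U^k$ is attained. The bounded sequence $w^k$ has a cluster point, which is a fixed point $(\bar y,B\bar x)$ because $E^k\to0$. The distance to this point is nonincreasing, so $w^k$ converges to it.

Consequently $Ax^k=c+r^k-z^k\to A\bar x$. Each block of $K_ix_i^k$ is zero or a block of $Ax^k$ or $Bx^k$, so $K_ix_i^k\to K_i\bar x_i$. This settles the case of full column rank. If $f_i$ is strongly convex with modulus $\mu_i$, then Lemma~\ref{lem:mono} and \eqref{eq:energy} give $2\mu_i\nm{x_i^{k+1}-\bar x_i}^2\le\nm{w^k-(\bar y,B\bar x)}^2\to0$. \hfill$\square$

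\section{Proof of Theorem~\ref{thm:linear}}\label{app:linear}

\subsection{Sufficiency}

A tilde denotes the difference from a KKT pair. Strong monotonicity gives $\ip{\tilde g_i}{\tilde x_i}\ge\mu_i\nm{\tilde x_i}^2$. Cocoercivity of the Lipschitz gradient of a convex function gives $\ip{\tilde g_i}{\tilde x_i}\ge\nm{\tilde g_i}^2/l_i$. Both hold trivially when $\mu_i=0$ or $l_i=\infty$, respectively. By Lemma~\ref{lem:mono},
\begin{equation}\label{eq:reg}
n_i^k[\tilde w]\ge\mu_i\nm{\tilde x_i^{k+1}}^2+\nm{\tilde g_i^{k+1}}^2/l_i .
\end{equation}
For $i\in\Imu$, the component $x_i^\star$ is the same in all KKT pairs. Hence \eqref{eq:reg} and \eqref{eq:energy} prove the last claim of (a).

Suppose that $K^\top y=-g+A^\top v$. Let $v_{(i)}$ be the part of $v$ on the edges $(i,j)$, so that $\bar A_i^\top v$ depends only on $v_{(i)}$. The Cauchy--Schwarz inequality gives $\nm{K_i^\top y}^2\le(l_i+\nm{\bar A_i}^2)(\nm{g_i}^2/l_i+\nm{v_{(i)}}^2)$ for $i\in\Il$. With $\Pi$ the orthogonal projector onto $\ran K$, \eqref{eq:gD} therefore yields
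\begin{equation}\label{eq:dual}
\gamma\nm{\Pi y}^2\le\nm v^2+\sum_i\nm{g_i}^2/l_i .
\end{equation}

Choose a KKT pair with $V^0=U^0$. Adding an element of $\ker K^\top$ to $y^\star$ preserves the KKT conditions, so $\tilde y^0\in\ran K$. Since $\Delta y^k=K\tilde x^{k+1}$, every $\tilde y^k$ lies in $\ran K$. Apply \eqref{eq:gP} to $\tilde x^{k+1}$. Apply \eqref{eq:dual} to $\tilde y^{k+1}$ with $v=\Delta z^k$, which is allowed by \eqref{eq:g}. Adding the results and using \eqref{eq:reg} gives
\[
\gamma V^{k+1}\le E^k+\sum_in_i^k[\tilde w]\le E^k+V^k-V^{k+1}.
\]
Let $p=\lceil2\kappa/\gamma\rceil$, and sum over the $p$ indices $\lceil H\rceil+p\le k<T$. For these indices, $E^k\le\kappa V^0/(2p)$ by \eqref{eq:finite}. Hence $p\gamma V^T\le(\kappa/2+1)V^0\le\kappa V^0$, and so $U^T\le U^0/2$. Repeating the argument every $T$ iterations proves the first bound, since $U^k$ is nonincreasing.

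Now let $\kappa=2$ and $\beta^\tau=\beta^\tau[\tilde w]$. By \eqref{eq:comp}, $\nm{\beta^0}^2\le U^0$. Shift $y^\star$ by an element of $\ker K^\top$ so that $\beta^0$ is replaced by $\Pi\beta^0$. This does not increase its norm. For a given $\tau$, put $\hat x_i=\tilde x_i^{k_i+1}$, $\hat g_i=\tilde g_i^{k_i+1}$, and $\hat y_e=\tilde y_e^{k_i}$ for $e=(i,j)$. Since $k_i=k_j+1$, equations \eqref{eq:bw} and \eqref{eq:g} give
\[
\beta^\tau=B\hat x-\hat y,\qquad \beta^{\tau+1}=\beta^\tau-K\hat x,\qquad K^\top\hat y=-\hat g-A^\top K\hat x .
\]
Thus $\beta^\tau\in\ran K$ for all $\tau$. By \eqref{eq:gP}, \eqref{eq:dual}, \eqref{eq:reg}, and \eqref{eq:firm},
\[
\gamma\nm{\beta^\tau}^2\le2\gamma\nm{B\hat x}^2+2\gamma\nm{\Pi\hat y}^2
\le4\nm{K\hat x}^2+2\sum_in_i^{k_i}[\tilde w]\le4\big(\nm{\beta^\tau}^2-\nm{\beta^{\tau+1}}^2\big).
\]
With \eqref{eq:comp}, this gives $U^{H+\tau}\le\nm{\beta^\tau}^2\le(1-\gamma/4)^\tau U^0$.

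\subsection{Necessity}

Let $c=0$. We use differentiable costs with $f_i\ge0$ and $f_i(0)=0$. The origin is then a KKT pair. Every KKT pair has $J(x^\star)=0$, hence $\nabla J(x^\star)=0$ and $K^\top y^\star=0$. Each cost below is zero or coercive, so the minima in \eqref{eq:fw} are attained.

Suppose that $Kx^0=0$, and let $\bar g=-K^\top y^0$. The constant sequence $(x^0,y^0)$ is a run for the linear cost $\ip{\bar g}{x}$. Apply the identity of Lemma~\ref{lem:mono} and \eqref{eq:energy} to $s=w-w^0$ at $k=0$. Since $s^0=0$ and $\ip{\bar g}{x^0}=0$,
\begin{equation}\label{eq:gap}
E^0\le2\ip{g^1-\bar g}{x^0-x^1}\le2\big(J(x^0)-J(x^1)+\ip{\bar g}{x^1}\big)\le2J(x^0)+2J^*(\bar g),
\end{equation}
where $J^*$ is the convex conjugate of $J$.

If (R1) fails, choose $v$ with $Kv=0$, $v_i=0$ for $i\in\Imu$, and $Bv\ne0$. Put $f_i(x)=\frac{\mu_i}2\nm x^2$ for $i\in\Imu$. For the other nodes put
\[
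f_i(x)=\frac{\min\{1,l_i\}}2\Big(\sqrt{1+\nm x^2}-1\Big)^2,
\]
which is convex with Hessian at most $\min\{1,l_i\}I$. The only minimizer of $J$ is zero. For $x^0=tv$ and $y^0=0$ we get $U^0=t^2\nm{Bv}^2$, while \eqref{eq:gap} gives $E^0=O(t^4)$.

If (R2) fails, choose a nonzero $v\in\ran K$ with $K_i^\top v=0$ for $i\in\Il$. Put $f_i(x)=\frac{\mu_i}2\nm x^2$ for $i\in\Il$, and $f_i(x)=\frac{\mu_i}2\nm x^2+\frac34\nm x^{4/3}$ otherwise. In the second case $f_i^*(g)\le\frac14\nm g^4$. For $x^0=0$ and $y^0=tv$ we get $U^0=t^2\nm v^2$, and again $E^0=O(t^4)$.

In both cases $\nm{w^k-w^0}\le k\sqrt{E^0}$, so
\[
\sqrt{U^0}\ge\sqrt{U^k}\ge\sqrt{U^0}-k\sqrt{E^0}.
\]
Letting $t\to0$ shows that $U^k/U^0\to1$ for every fixed $k$. \hfill$\square$

\begin{thebibliography}{99}

\bibitem{boyd} S.~Boyd, N.~Parikh, E.~Chu, B.~Peleato, and J.~Eckstein, ``Distributed optimization and statistical learning via the alternating direction method of multipliers,'' \emph{Found. Trends Mach. Learn.}, vol.~3, 2011.

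\bibitem{eb} J.~Eckstein and D.~P. Bertsekas, ``On the Douglas--Rachford splitting method and the proximal point algorithm for maximal monotone operators,'' \emph{Math. Program.}, vol.~55, 1992.

\bibitem{guyang} G.~Gu and J.~Yang, ``Tight sublinear convergence rate of the proximal point algorithm for maximal monotone inclusion problems,'' \emph{SIAM J. Optim.}, vol.~30, 2020. Preprint arXiv:1904.05495.

\bibitem{chyy} C.~Chen, B.~He, Y.~Ye, and X.~Yuan, ``The direct extension of ADMM for multi-block convex minimization problems is not necessarily convergent,'' \emph{Math. Program.}, vol.~155, 2016.

\bibitem{nwn} B.~Nguyen, S.~Wei, and T.~X. Nghiem, ``Communication-efficient ADMM over hierarchical networks,'' arXiv:2609.09361, 2026.

\bibitem{minty} G.~J. Minty, ``A theorem on $n$-coloring the points of a linear graph,'' \emph{Amer. Math. Monthly}, vol.~69, 1962.

\bibitem{gtz} L.~A. Goddyn, M.~Tarsi, and C.-Q. Zhang, ``On $(k,d)$-colorings and fractional nowhere-zero flows,'' \emph{J. Graph Theory}, vol.~28, 1998.

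\bibitem{wo} E.~Wei and A.~Ozdaglar, ``Distributed alternating direction method of multipliers,'' in \emph{Proc. IEEE Conf. Decision and Control}, 2012.

\bibitem{heyuan} B.~He and X.~Yuan, ``On non-ergodic convergence rate of Douglas--Rachford alternating direction method of multipliers,'' \emph{Numer. Math.}, vol.~130, 2015.

\bibitem{davisyin} D.~Davis and W.~Yin, ``Convergence rate analysis of several splitting schemes,'' arXiv:1406.4834, 2014.

\bibitem{gadmm} A.~Elgabli, J.~Park, A.~S. Bedi, M.~Bennis, and V.~Aggarwal, ``GADMM: Fast and communication efficient framework for distributed machine learning,'' \emph{J. Mach. Learn. Res.}, vol.~21, 2020.

\bibitem{bcn} K.~Bredies, E.~Chenchene, and E.~Naldi, ``Graph and distributed extensions of the Douglas--Rachford method,'' arXiv:2211.04782, 2022.

\bibitem{cll} R.~Campoy, S.~B. Lindstrom, and C.~L\'opez-Pastor, ``A unified family of multiblock ADMM schemes by means of graph splitting,'' arXiv:2610.36278, 2026.

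\bibitem{iutzeler} F.~Iutzeler, P.~Bianchi, P.~Ciblat, and W.~Hachem, ``Explicit convergence rate of a distributed alternating direction method of multipliers,'' arXiv:1312.1085, 2013.

\bibitem{franca} G.~Fran\c{c}a and J.~Bento, ``How is distributed ADMM affected by network topology?'' arXiv:1710.00889, 2017.

\bibitem{dengyin} W.~Deng and W.~Yin, ``On the global and linear convergence of the generalized alternating direction method of multipliers,'' \emph{J. Sci. Comput.}, vol.~66, 2016.

\bibitem{lmz} T.~Lin, S.~Ma, and S.~Zhang, ``On the global linear convergence of the ADMM with multi-block variables,'' arXiv:1408.4266, 2014.

\bibitem{as} R.~J. Anderson and M.~W. Spong, ``Bilateral control of teleoperators with time delay,'' \emph{IEEE Trans. Autom. Control}, vol.~34, 1989.

\bibitem{ls} C.~E. Leiserson and J.~B. Saxe, ``Retiming synchronous circuitry,'' \emph{Algorithmica}, vol.~6, 1991.

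\end{thebibliography}

\end{document}
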